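\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\Ric}{Ric}

\title{\Large\bf The leading constant of expconcave regret\\ under measure contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with $\beta$-expconcave losses in a geodesic space with the measure contraction property \textsc{mcp}$(\kappa,p)$. Assuming also that barycenters exist and satisfy Jensen's inequality, Paris obtained a regret bound with leading term $(p/\beta)\ln n$. We remove these two assumptions and lower the coefficient $p$. A single forecaster achieves $\max\{p/2,p-1\}$ against every comparator and the optimal $p/2$ against almost every comparator, with no regularity imposed on the losses. The value $p/2$ cannot hold uniformly: we construct compact \textsc{mcp}$(0,p)$ spaces on which every forecaster has coefficient at least $p-13-\zeta$, for any $\zeta>0$. This determines the best worst-case coefficient up to an absolute additive constant.
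\end{abstract}

\section{Introduction}

On a convex body of $\R^p$, exponential weights guarantee a regret of $(p\ln n+O(1))/\beta$ against $\beta$-expconcave losses, however steep these are \citep{HAK07}. \citet[Theorem 3.2]{Par21} carried this result over to a geodesic space $(M,d)$ with a prior $m$. He assumed that barycenters exist (A1), that they satisfy Jensen's inequality (A2), and that $(M,d,m)$ has the measure contraction property \textsc{mcp}$(\kappa,p)$ (A3). His exponentially weighted barycentric (\textsc{ewb}) forecaster then satisfies
\begin{equation}\label{eq:paris}
\beta R_n\le p\ln n+2+\ln\frac1{c_{\kappa,p}(x_n^*)},
\end{equation}
where the last term depends on the best point in hindsight $x_n^*$ and vanishes if $\kappa\ge0$. We know of no better bound at this level of generality. The logarithmic bounds available for gradient methods on manifolds \citep{WS26,SS25} concern Lipschitz and strongly convex losses.

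This paper asks which of the three assumptions are needed and what the coefficient of $\ln n$ should be. Universal coding \citep{Ris96} and portfolio selection \citep{CO96} suggest the value $p/2$. We show that (A3) alone suffices, and that $p/2$ is correct for almost every comparator but not in the worst case. More precisely, we attach to each point $x$ a depth $\dep(x)$, which is positive $m$-almost everywhere, and we bound $\beta$ times the regret against $x$ by
\[
\frac p2\ln n+\Big(\frac p2-1\Big)_+\ln\min\Big\{n,\frac1{\dep(x)}\Big\}+O(\ln\ln n).
\]
This improves the leading term of \eqref{eq:paris} for every $p>1$ and every comparator. We then show that the worst-case coefficient, which is $p-1$ for $p\ge2$, cannot be brought below $p-13$.

The upper bound groups points into cells, whose size grows with the depth, and runs a second-order forecaster inside each cell. The lower bound uses a warped product whose second fundamental form blows up along four boundary faces. The blow-up happens in steps, staggered between the faces, so that at each scale one face offers the environment nearly affine payoffs.

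Several ingredients come from earlier work. Contracting the space towards the comparator is due to \citet{BK99}, and is the argument of \citet{HAK07} and \citet{Par21}. Aggregating local forecasters over the cells of a cover was used for the logarithmic loss by \citet[Section 9.10]{CL06}, and our local forecaster is the \textsc{prod} algorithm of \citet{CMS07}. Iterated geodesic averages appear in \citet{Stu03}. It is known that measure contraction makes almost all geodesics extendable \citep[see, e.g.,][Section 3.1]{GMR15}, and the depth quantifies this fact. The lower bound ends with the counting argument of \citet{Sht87}. A weighted space with nonpositive curvature and a lower Ricci bound, but no lower sectional bound, was given by \citet[Example 6.8]{KK20}. Finally, \citet{WHGS22} found a related gap between $p$ and $p/2$ for parametric classes under the logarithmic loss, where no concavity in the parameter is required.

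Section \ref{sec:prelim} introduces the geometric tools, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Online optimization in geodesic spaces}

Throughout, $(M,d)$ is a complete and separable geodesic space. Geodesics are minimizing and have constant speed, and $\bar B(x,r)$ denotes a closed ball. Let $\F$ be the set of functions $f:M\to(0,\infty)$ that are concave along every geodesic. For $\beta>0$, a function $\ell:M\to\R$ is $\beta$-expconcave if $e^{-\beta\ell}\in\F$.

In round $t$, the forecaster picks $x_t\in M$ and then observes a loss $\ell_t$ from a class $\mathcal L$ of $\beta$-expconcave functions. We write
\[
R_n(x):=\sum_{t=1}^n\big(\ell_t(x_t)-\ell_t(x)\big),\qquad R_n:=\sup_{x\in M}R_n(x),\qquad g_t:=\beta\ell_t,\qquad f_t:=e^{-g_t}.
\]
For $s\in[0,1]$ and $A\subset M$, let $Z_s(x,A)$ be the set of points $z$ such that $d(x,z)=s\,d(x,y)$ and $d(z,y)=(1-s)d(x,y)$ for some $y\in A$. Such a $z$ lies on a geodesic from $x$ to $y$, and hence
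\begin{equation}\label{eq:conc}
f(z)\ge(1-s)f(x)+sf(y)\qquad\text{for all }f\in\F.
\end{equation}

\subsection{The measure contraction property}

Let $m$ be a Borel probability measure on $M$ with full support. Let $\mathrm{sn}_\kappa$ solve $v''+\kappa v=0$ with $v(0)=0$ and $v'(0)=1$. We use the definition of \citet{Oht07} in the form adopted by \citet{Par21}.

\begin{defi}
Let $\kappa\in\R$ and $p>1$. The space $(M,d,m)$ satisfies \textsc{mcp}$(\kappa,p)$ if each $x\in M$ admits a measurable map $h_x:M\times[0,1]\to M$ such that $h_x(y,\cdot)$ is a geodesic from $x$ to $y$ for $m$-a.e.\ $y$, and
\[
m\big(h_x(A,s)\big)\ge\int_A s\left(\frac{\mathrm{sn}_\kappa(s\,d(x,y)/\sqrt{p-1})}{\mathrm{sn}_\kappa(d(x,y)/\sqrt{p-1})}\right)^{p-1}\dd m(y)
\]
for all $s\in[0,1]$ and all measurable $A$. If $\kappa>0$, the set $A$ is taken in the open ball of radius $\pi\sqrt{(p-1)/\kappa}$ about $x$.
\end{defi}

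In such a space closed balls are compact, and \textsc{mcp}$(\kappa,p)$ with $\kappa>0$ implies \textsc{mcp}$(0,p)$ \citep{Oht07}. Put $\lambda:=\sqrt{(p-1)\max\{-\kappa,0\}}$. Since $(1-e^{-2r})/r$ is decreasing, we have $\sinh(sr)\ge se^{-(1-s)r}\sinh r$. Therefore
\begin{equation}\label{eq:mcp}
m\big(Z_s(x,A)\big)\ge s^pe^{-\lambda(1-s)R}\,m(A)\qquad\text{for all closed }A\subset\bar B(x,R).
\end{equation}
We fix a ball $T:=\bar B(o,r_0)$ with $r_0>0$ and $m(T)\ge3/4$, and we set
\[
\varrho(x):=r_0+d(o,x),\qquad M_R:=\{x:\varrho(x)\le R\},\qquad \Lambda(x):=\Big(\lambda+\frac1{r_0}\Big)\varrho(x)\ge1.
\]
Note that $d(x,y)\le\varrho(x)$ for all $y\in T$.

\subsection{Depth}

Assume \textsc{mcp}$(\kappa,p)$. For $\delta\in[0,1/2]$, let
\[
A_\delta(x):=\{y\in M:\ x\in Z_{1-\delta}(y,M)\}.
\]
Thus $y\in A_\delta(x)$ if some geodesic issued from $y$ passes through $x$ with a fraction $\delta$ of its length still to go. These sets decrease as $\delta$ grows, and $A_0(x)=M$. By compactness of balls, the set $\{(\delta,x,y):y\in A_\delta(x)\}$ is closed. Hence $m(A_\delta(x))$ is upper semi-continuous in $(\delta,x)$, and the maximum below exists and is a Borel function of $x$.

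\begin{defi}
The depth of $x\in M$ is $\dep(x):=\max\{\delta\in[0,1/2]:\ m(A_\delta(x))\ge1/2\}$.
\end{defi}

In a convex body, for instance, $\dep(x)\ge d(x,\partial M)/\mathrm{diam}(M)$. In general, shallow points are rare.

\begin{lem}\label{lem:depth}
For all $R\ge r_0$ and $\delta>0$,
\[
m\{x\in M_R:\dep(x)<\delta\}\le4(p+\lambda R)\delta.
\]
In particular, $m$-almost every point has positive depth.
\end{lem}

\subsection{Jensen points}

The following notion takes the place of barycenters.

\begin{defi}
Let $\nu$ be a probability measure carried by a countable subset of $M$, and let $\e\in[0,1)$. A point $b\in M$ is an $\e$-Jensen point of $\nu$ if $f(b)\ge(1-\e)\int f\dd\nu$ for all $f\in\F$.
\end{defi}

In any geodesic space, a measure with finite support has a $0$-Jensen point: merge its atoms two at a time, using \eqref{eq:conc}.

\begin{lem}\label{lem:jensen}
Assume \textsc{mcp}$(\kappa,p)$. There are $o^*\in M$ and $c_0>0$ such that
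\begin{equation}\label{eq:growth}
f(x)\le c_0\,\varrho(x)f(o^*)\qquad\text{for all }f\in\F\text{ and }x\in M.
\end{equation}
Every probability measure $\nu$ carried by a countable set and satisfying $\int\varrho\dd\nu<\infty$ has an $\e$-Jensen point for each $\e\in(0,1)$.
\end{lem}

\section{Results}\label{sec:results}

Of the assumptions of \citet{Par21}, we keep only the third.
\begin{itemize}
\item[(A3)] \textbf{Measure contraction.} The space $(M,d,m)$ satisfies \textsc{mcp}$(\kappa,p)$ for some $\kappa\in\R$ and $p>1$.
\end{itemize}
The space may be unbounded, the prior need not have moments, and the losses need not be continuous.

\subsection{The two-level forecaster}

A \emph{cell} is a triple $c=(S,z,\eta)$, made of a finite non-empty set $S\subset M$, a center $z\in M$ and a rate $\eta>0$, such that
\[
\eta\beta\,|\ell(w)-\ell(z)|\le1/2\qquad\text{for all }w\in S\text{ and }\ell\in\mathcal L.
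\]

\begin{defi}\label{def:forecaster}
Take a finite or countable family of cells, with weights $\pi_c>0$ of sum at most $1$. For $c=(S,z,\eta)$, define a probability measure $\mu_{c,t}$ on $S$ and a number $W_{c,t}$ by
\[
\mu_{c,t}(w)\propto\prod_{i<t}\big(1+\eta(g_i(z)-g_i(w))\big),\qquad W_{c,t}:=\prod_{i\le t}\int f_i\dd\mu_{c,i}.
\]
In round $t$, the two-level forecaster plays a $(t+1)^{-2}$-Jensen point of the probability measure
\[
\nu_t\propto\sum_c\pi_cW_{c,t-1}\,\mu_{c,t}.
\]
\end{defi}

\subsection{Regret bounds}

\begin{thm}\label{thm:main}
Assume {\normalfont(A3)}. There is a weighted family of cells for which the two-level forecaster is well defined and satisfies, for every sequence of $\beta$-expconcave losses, every $n\ge3$ and every $x\in M$,
\[
\beta R_n(x)\le\frac p2\ln n+\Big(\frac p2-1\Big)_+\ln\min\Big\{n,\frac1{\dep(x)}\Big\}+C_p\big(\ln\ln n+\Lambda(x)\big),
\]
where $C_p$ depends only on $p$.
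\end{thm}

The term $\Lambda(x)$ plays the role of the last term of \eqref{eq:paris}. If $M$ is bounded, the choice $r_0=\mathrm{diam}(M)$ gives $\Lambda\le2+2\lambda\,\mathrm{diam}(M)$. The space is always bounded when $\kappa\ge0$.\footnote{If $d(o,x)>2r_0$, put $R=\varrho(x)$ and $s=1-3r_0/R$. The ball $\bar B(x,R)$ contains $T$ while $\bar B(x,sR)$ misses it. So \eqref{eq:mcp} gives $s^p\le1/3$, which bounds $R$.} Together with Lemma \ref{lem:depth}, the theorem gives the following.

\begin{cor}\label{cor:main}
Under {\normalfont(A3)}, the forecaster of Theorem \ref{thm:main} has the following two properties.
\begin{enumerate}
\item[{\rm(1)}] For $m$-almost every $x$, and uniformly over loss sequences, $\beta R_n(x)\le\frac p2\ln n+O(\ln\ln n)$.
\item[{\rm(2)}] If $M$ is bounded and $r_0=\mathrm{diam}(M)$, then for all $n\ge3$,
\[
\beta R_n\le\max\Big\{\frac p2,\,p-1\Big\}\ln n+C_p\big(\ln\ln n+2+2\lambda\,\mathrm{diam}(M)\big).
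\]
\end{enumerate}
\end{cor}

We have not optimized $C_p$, and we make no claim of computational efficiency. When \textsc{ewb} is available, its guarantee for small $n$ can be kept. Indeed, weighting the two predictions exponentially and playing a $0$-Jensen point achieves the smaller of the two bounds up to $(\ln2)/\beta$.

For Lipschitz losses, the coefficient $p/2$ holds uniformly, and only covering numbers matter.

\begin{pro}\label{pro:lip}
Suppose that, for some $D,p>0$ and every $r>0$, the geodesic space $M$ is covered by at most $(1+D/r)^p$ closed balls of radius $r$. Suppose that the losses are $\beta$-expconcave and $L$-Lipschitz. For each $n\ge1$, there is a two-level forecaster such that
\[
\beta R_n\le3+p\ln\big(1+2\beta LDH\sqrt n\big),\qquad\text{where }H:=1+p\ln(1+\beta LDn).
\]
\end{pro}

By \eqref{eq:mcp} and a packing argument, a space of diameter $\Delta$ satisfying (A3) meets this hypothesis with $D=2\Delta e^{\lambda\Delta/p}$. For such spaces the proposition halves the leading term of \citet[Proposition 3.3]{Par21}.

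\subsection{Lower bounds}

Two classical examples help to interpret these bounds. Let $p$ be an integer and consider the probability simplex of dimension $p$, with coordinates $x^0,\dots,x^p$.

First, a forecaster other than \textsc{ewb} with prior $m$ is needed. With the uniform prior and $\ell_t(x)=-\beta^{-1}\ln(x^0+\e)$ for all $t$, the regret of \textsc{ewb} tends to $\beta^{-1}\ln\binom{n+p}{p}\sim(p/\beta)\ln n$ as $\e\to0$.

Second, let $M$ be a closed ball inside the open simplex, with the Lipschitz losses $-\beta^{-1}\ln x^i$. Against the comparators in any fixed smaller ball, the minimax regret is at least $\frac p{2\beta}\ln n-O(1)$ \citep{Ris96}. So the term $\frac p2\ln n$ is optimal in Theorem \ref{thm:main} and in Proposition \ref{pro:lip}.

Our last result shows that the second term of Theorem \ref{thm:main} cannot be dropped. We write $\mathrm{curv}(M)\le0$ for global nonpositive curvature in the sense of Alexandrov, that is, the CAT(0) condition.

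\begin{thm}\label{thm:lower}
Let $p>13$ and $\zeta>0$. There are a compact geodesic space $(M,d,m)$, satisfying \textsc{mcp}$(0,p)$ and $\mathrm{curv}(M)\le0$, and a constant $C_M$ with the following property. For every $\beta>0$, every $n\ge1$ and every forecaster, some sequence of continuous $\beta$-expconcave losses yields
\[
\beta R_n\ge(p-13-\zeta)\ln n-C_M.
\]
For randomized forecasters, the same holds for the expected regret.
\end{thm}

Since $\mathrm{curv}(M)\le0$, barycenters exist in this space and satisfy Jensen's inequality for lower semi-continuous convex functions \citep[Theorem 6.2]{Stu03}. Thus assuming these properties would not allow a better worst-case coefficient than $p-13$.

Let $c^*(p)$ be the supremum, over bounded spaces satisfying (A3) with parameter $p$, of $\limsup_n\beta R_n^*/\ln n$, where $R_n^*$ is the minimax regret. Corollary \ref{cor:main} and Theorem \ref{thm:lower} give
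\[
p-13\le c^*(p)\le p-1\qquad\text{for all }p\ge2.
\]
In particular $c^*(p)>p/2$ for $p>26$, whereas the second example gives $c^*(2)=1$. We do not know the exact value of $c^*(p)$ for $p>2$.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

\subsection{Proof of Lemma \ref{lem:depth}}

We may assume $\delta\le1/2$. Fix $y\in T$ and let $B:=\bar B(y,R)$, which contains $M_R$. The set $Z_{1-\delta}(y,B)$ is contained in $B$, and each of its points $x$ satisfies $y\in A_\delta(x)$. By \eqref{eq:mcp}, its measure is at least
\[
(1-\delta)^pe^{-\lambda\delta R}m(B)\ge m(B)-(p+\lambda R)\delta.
\]
Hence $m\{x\in M_R:y\notin A_\delta(x)\}\le(p+\lambda R)\delta$. Integrating over $y\in T$ gives
\[
\int_{M_R}m\big(T\setminus A_\delta(x)\big)\dd m(x)\le(p+\lambda R)\delta.
\]
The integrand exceeds $1/4$ wherever $\dep(x)<\delta$, and the claim follows.\qed

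\subsection{Proof of Lemma \ref{lem:jensen}}

We need two lemmas, which also serve in the proof of Theorem \ref{thm:main}. For $0<s\le1/2$ and $0\le\delta\le\dep(x)$, define the compact set
\[
E_{s,\delta}(x):=Z_s\big(x,A_\delta(x)\cap T\big).
\]

\begin{lem}\label{lem:move}
If $x\in M_R$, then $m(E_{s,\delta}(x))\ge\frac14s^pe^{-\lambda R}$. Every $z\in E_{s,\delta}(x)$ satisfies $\varrho(z)\le(1+s)\varrho(x)$ and, with the convention $s/0=\infty$,
\[
-2s\le\ln f(z)-\ln f(x)\le s/\delta\qquad\text{for all }f\in\F.
\]
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:mcp} and $m(A_\delta(x)\cap T)\ge1/4$. Let $z\in Z_s(x,\{y\})$ with $y\in A_\delta(x)\cap T$. Then $d(x,z)\le s\varrho(x)$, and \eqref{eq:conc} gives $f(z)\ge(1-s)f(x)\ge e^{-2s}f(x)$.

For the upper bound, we may assume $\delta>0$ and $y\ne x$. Choose $w$ with $x\in Z_{1-\delta}(y,\{w\})$. The points $w,x,z,y$ lie in this order on a geodesic, with $d(w,x)=\delta\,d(w,y)$ and $d(x,z)\le s\,d(w,y)$. Applying \eqref{eq:conc} between $w$ and $z$ gives $f(x)\ge\frac\delta{\delta+s}f(z)$.
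\end{proof}

\begin{lem}\label{lem:net}
Let $N\ge8$, $R\ge r_0$ and $H:=\ln N+\lambda R$. There is a finite set $Y\subset M_{2R}$, with $\ln|Y|\le CH$, such that each $x\in M_R$ admits $y\in Y$ satisfying
\[
\dep(y)\ge\dep(x)/2\qquad\text{and}\qquad f(x)\le e^{4/N}f(y)\quad\text{for all }f\in\F.
\]
\end{lem}

\begin{proof}
Choose an integer $1\le I\le CH$ such that
\begin{equation}\label{eq:I}
4(p+2\lambda R)2^{-I}<\tfrac14N^{-p}e^{-\lambda R}.
\end{equation}
For $1\le i\le I$, write $E^i:=E_{2^{-i}/N,\,2^{-i}}$. Let $Y_i$ be a maximal set of points $y\in M_{2R}$ of depth at least $2^{-i}$ for which the sets $E^i(y)$ are pairwise disjoint. Lemma \ref{lem:move} gives $|Y_i|\le4(2^iN)^pe^{2\lambda R}$, so $Y:=\bigcup_iY_i$ has the required size.

Let $x\in M_R$. If $\dep(x)\ge2^{-I}$, put $x':=x$. Otherwise, let $x'$ be a point of $E_{1/N,0}(x)\subset M_{2R}$ of depth at least $2^{-I}$. Such a point exists by \eqref{eq:I} and Lemmas \ref{lem:depth} and \ref{lem:move}. In both cases $\dep(x')\ge\dep(x)$.

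Take $i$ with $2^{-i}\le\dep(x')<2^{1-i}$. By maximality, there are $y\in Y_i$ and $z\in E^i(x')\cap E^i(y)$. Then $\dep(y)\ge2^{-i}\ge\dep(x)/2$, and Lemma \ref{lem:move} gives
\[
\ln f(x)\le\ln f(x')+\tfrac2N\le\ln f(z)+\tfrac3N\le\ln f(y)+\tfrac4N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:jensen}]
Apply Lemma \ref{lem:net} with $N=8$ and $R=2r_0$, so that $M_R=T$. Let $o^*$ be a $0$-Jensen point of the uniform measure on $Y$. Then $f\le2|Y|f(o^*)$ on $T$. If $x\notin T$, the point $z\in T$ at distance $r_0$ from $o$ on a geodesic to $x$ satisfies $f(z)\ge r_0f(x)/d(o,x)$. This proves \eqref{eq:growth} with $c_0=2|Y|/r_0$.

Given $\nu$ and $\e$, choose a finite set $S$ with $\nu(S)>0$ and $c_0\int_{M\setminus S}\varrho\dd\nu\le\e$. Let $b$ be a $0$-Jensen point of $(1-\e)\nu(\cdot\mid S)+\e\delta_{o^*}$. By \eqref{eq:growth},
\[
f(b)\ge(1-\e)\int_Sf\dd\nu+\e f(o^*)\ge(1-\e)\int_Sf\dd\nu+\int_{M\setminus S}f\dd\nu.\qedhere
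\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The first lemma combines the usual bound for exponential weights with the analysis of \textsc{prod} by \citet{CMS07}.

\begin{lem}\label{lem:oracle}
Suppose that the two-level forecaster is well defined. For every cell $c=(S,z,\eta)$ of the family and every $w\in S$,
\[
\beta R_n(w)\le\ln\frac2{\pi_c}+\frac{\ln|S|}\eta+\eta\sum_{t=1}^n\big(g_t(w)-g_t(z)\big)^2.
\]
\end{lem}

\begin{proof}
Since $\prod_{t\ge1}(1-(t+1)^{-2})=1/2$, telescoping gives
\[
\prod_{t=1}^nf_t(x_t)\ge\frac12\prod_{t=1}^n\int f_t\dd\nu_t=\frac{\sum_{c'}\pi_{c'}W_{c',n}}{2\sum_{c'}\pi_{c'}}\ge\frac{\pi_cW_{c,n}}2.
\]
By concavity of the logarithm, $-\ln W_{c,n}\le\sum_t\int g_t\dd\mu_{c,t}$. Put $\Delta_t:=g_t(z)-g_t$. As $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$, we have
\begin{align*}
\eta\sum_t\int\Delta_t\dd\mu_{c,t}&\ge\sum_t\ln\int(1+\eta\Delta_t)\dd\mu_{c,t}
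=\ln\Big(\frac1{|S|}\sum_{w'\in S}\prod_t\big(1+\eta\Delta_t(w')\big)\Big)\\
&\ge-\ln|S|+\eta\sum_t\Delta_t(w)-\eta^2\sum_t\Delta_t(w)^2.
\end{align*}
The three estimates together give the claim.
\end{proof}

The next lemma builds the cells. It moves each point by a step adapted to its depth, and repeats as long as the depth increases. The process can only stop at a point that is shallow relative to the last step, and Lemma \ref{lem:depth} allows us to keep such points few.

\begin{lem}\label{lem:cells}
Let $N\ge8$, $R\ge r_0$, $H:=\ln N+\lambda R$ and $J:=\lfloor\log_4N\rfloor$. There are finite families $\mathcal C_0,\dots,\mathcal C_J$ of cells $(S,z,H)$, with $S\subset M_{6R}$ and $\ln|S|\le CH$, such that the following holds.
\begin{enumerate}
\item[{\rm(1)}] For each $j$, we have $|\mathcal C_j|\le CH^5e^{6\lambda R}N^{p/2}(N/4^j)^{p/2-1}$.
\item[{\rm(2)}] For every $x\in M_R$, every $n\le N$ and all $\beta$-expconcave $\ell_1,\dots,\ell_n$, there are an index $j$, a cell $(S,z,H)\in\mathcal C_j$ and a point $w\in S$ such that
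\[
\frac N{4^j}\le\frac{8H^3}{\dep(x)},\qquad\sum_{t=1}^n\big(g_t(w)-g_t(x)\big)\le6,\qquad\sum_{t=1}^n\big(g_t(w)-g_t(z)\big)^2\le\frac6H.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Note that $H>2$ and $J\le H$. Put
\[
s_j:=\frac{2^j}N\quad(j\ge0),\qquad\delta_0:=0,\qquad\delta_j:=\frac{4^jH^3}N\quad(j\ge1).
\]
The \emph{level} of a point $w$ is the largest $j$ such that $\delta_j\le\dep(w)$. It is at most $J$. We also have $s_J\le N^{-1/2}\le1/2$ and $\sum_{j\le J}s_j\le1$.

\smallskip
\noindent\emph{Step 1: paths.}
Let $Y$ be given by Lemma \ref{lem:net}. Each $y\in Y$ starts a path, which initially consists of $y$ alone and is declared open. We proceed in stages $j=0,\dots,J$.

At stage $j$, consider the open paths whose endpoint $w$ has level $j$. Take a finite set $V_j$, specified in Step 2, that meets all the corresponding sets $E_{s_j,\delta_j}(w)$. Append to each of these paths a point of $V_j\cap E_{s_j,\delta_j}(w)$. If the new endpoint has level at most $j$, close the path and say that it has \emph{type} $j$.

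After stage $j$, all open paths end at a level above $j$. Hence every path is eventually closed, and its type is at least the level of its first point. By Lemma \ref{lem:move}, all points of all paths satisfy $\varrho\le2R\prod_{j\le J}(1+s_j)\le6R$.

\smallskip
\noindent\emph{Step 2: choice of $V_j$.}
At stage $j$ there are at most $|Y|$ sets to meet, each of measure at least $v:=\frac14s_j^pe^{-6\lambda R}$. Paths of type $j$ end in
\[
B_j:=\{z\in M_{6R}:\dep(z)<\delta_{j+1}\}.
\]
Draw $k:=\lceil v^{-1}\ln(3|Y|)\rceil$ independent points from $m$. The probability that they miss one of the sets is at most $|Y|e^{-kv}\le1/3$. By Markov's inequality, the probability that more than $2k\,m(B_j)$ of them fall in $B_j$ is at most $1/2$. Let $V_j$ be a sample for which neither event occurs. Lemma \ref{lem:depth} gives
\begin{equation}\label{eq:count}
|V_j\cap B_j|\le8k(p+6\lambda R)\delta_{j+1}\le CH^5e^{6\lambda R}s_j^{-p}\frac{4^j}N=CH^5e^{6\lambda R}N^{p/2}\Big(\frac N{4^j}\Big)^{p/2-1}.
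\end{equation}

\smallskip
\noindent\emph{Step 3: cells.}
From each path, delete the first point if it has level $0$. The remaining steps of the path were taken at distinct stages $j\ge1$. Let $w\to w'$ be such a step, and let $g=\beta\ell$ with $\ell$ a $\beta$-expconcave function. Lemma \ref{lem:move} gives
\begin{equation}\label{eq:step}
-2s_j\le g(w)-g(w')\le b_j,\qquad\text{where }b_j:=s_j/\delta_j=2^{-j}H^{-3}.
\end{equation}
Here $2s_j\le b_j$, because $\delta_j\le\dep(w)\le1/2$. Thus $g$ varies by at most $H^{-3}\le1/(2H)$ along a shortened path.

For each endpoint $z$ of a path of type $j$, let $S$ be the union of the shortened paths of type $j$ ending at $z$. Then $(S,z,H)$ is a cell and $|S|\le(J+1)|Y|$. These cells form $\mathcal C_j$, and (1) follows from \eqref{eq:count}. None of this depends on the losses.

\smallskip
\noindent\emph{Step 4: proof of (2).}
Let $y\in Y$ be associated with $x$ by Lemma \ref{lem:net}. Let $j$ be the type of its path and $z$ the endpoint. Then $\dep(x)/2\le\dep(y)<\delta_{j+1}$, which gives the first inequality.

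Put $G_n:=\sum_{t\le n}g_t$ and let $w$ minimize $G_n$ on the shortened path. At the first point of that path, $G_n$ is at most $G_n(y)+2ns_0$. Hence $G_n(w)\le G_n(y)+2\le G_n(x)+6$, which is the second inequality.

Let $w=w_0,w_1,\dots,w_r=z$ be the part of the path from $w$ onwards, with steps taken at stages $1\le j_1<\dots<j_r$. Put $\Delta_{i,t}:=g_t(w_{i-1})-g_t(w_i)$. The minimality of $G_n(w_0)$ and the lower bound in \eqref{eq:step} give
\[
\sum_t\Delta_{i,t}\le G_n(w_{i-1})-G_n(w_0)\le2n\sum_{i'<i}s_{j_{i'}}\le2ns_{j_i}.
\]
Since $\Delta_{i,t}\ge-2s_{j_i}$, we have $|\Delta_{i,t}|\le\Delta_{i,t}+4s_{j_i}$, and so $\sum_t|\Delta_{i,t}|\le6ns_{j_i}$. Since also $|\Delta_{i,t}|\le b_{j_i}$,
\[
\sum_t\Delta_{i,t}^2\le6n\,s_{j_i}b_{j_i}\le6H^{-3}.
\]
As $r\le J\le H$, the triangle inequality in $\R^n$ gives $\sum_t(g_t(w)-g_t(z))^2\le6r^2H^{-3}\le6/H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
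For all integers $k\ge3$ and $l\ge1$, take the cells of Lemma \ref{lem:cells} with $N=2^k$ and $R=lr_0$. Give each cell of $\mathcal C_j$ the weight $2^{-l}k^{-3}/|\mathcal C_j|$. Since $J+1\le k$, the weights have sum at most $1$.

By \eqref{eq:growth}, a cell with index $l$ satisfies $W_{c,t}\le(6c_0lr_0)^t\prod_{i\le t}f_i(o^*)$. The factor $2^{-l}$ thus ensures that $\nu_t$ is well defined and that $\int\varrho\dd\nu_t<\infty$. Lemma \ref{lem:jensen} then provides $x_t$.

Fix $n\ge3$ and $x\in M$. Let $N=2^k$ be the least power of two with $N\ge\max\{n,8\}$, and let $l:=\lceil\varrho(x)/r_0\rceil$. Then
\[
N\le3n,\qquad l+\lambda R\le2\Lambda(x),\qquad\ln k+\ln H\le C\big(\ln\ln n+\Lambda(x)\big).
\]
Take $j$, the cell and $w$ from Lemma \ref{lem:cells}(2). Lemma \ref{lem:oracle} and Lemma \ref{lem:cells}(1) give
\begin{align*}
\beta R_n(x)\le\beta R_n(w)+6&\le\ln|\mathcal C_j|+l\ln2+3\ln k+C\\
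&\le\frac p2\ln n+\Big(\frac p2-1\Big)\ln\frac N{4^j}+C\big(\ln\ln n+\Lambda(x)\big).
\end{align*}
To conclude, observe that $1\le N/4^j\le8H^3\min\{n,1/\dep(x)\}$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:lip}}

Let $Y$ be the set of centers of a smallest cover of radius $1/(\beta Ln)$, so that $\ln|Y|\le H$. Take a smallest cover of radius $r:=1/(2\beta LH\sqrt n)$. Each of its balls $\bar B(z,r)$ that meets $Y$ defines a cell $(Y\cap\bar B(z,r),z,H)$. Give these cells equal weights of sum $1$. The measures $\nu_t$ have finite support, so the forecaster is well defined.

Given $x\in M$, pick $w\in Y$ within distance $1/(\beta Ln)$ of $x$, and a cell containing $w$. Lemma \ref{lem:oracle} gives
\[
\beta R_n(x)\le1+\ln2+p\ln(1+D/r)+1+Hn(\beta Lr)^2.
\]
The last term is at most $1/4$, and the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the following facts about spaces with $\mathrm{curv}\le0$ \citep[Chapters II.1--II.3]{BH99}. The condition passes to completions. Geodesics are unique and balls are convex. The distance between two geodesics is a convex function of time. Finally, $d^2(x,\gamma(t))-t^2$ is convex along unit speed geodesics $\gamma$.

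\paragraph{The space.}
Let $q:=\lceil p\rceil-13\ge1$. Since $p-q-4>8$, we can fix
\[
2<\alpha<\omega<\frac{p-q-4}4,\qquad\Gamma:=q+4.
\]
Let $K$ be an even integer, large in terms of $p$ and $\zeta$, and put $\e:=1/(K^2\ln K)$. Let $\theta\in(0,1]$ be small in terms of $K$. The constants $C$ depend on neither $K$ nor $\theta$. For $j\ge1$, set
\[
r_j:=K^{-j},\qquad k_j:=\theta(K/2)^j,\qquad\eta_j:=k_jr_j^2=\theta(2K)^{-j}\le r_j.
\]
For $i\in\{1,2,3,4\}$, choose a smooth function $a_i:(0,\infty)\to(0,\infty)$, constant on $[\e\eta_i,\infty)$, such that
\begin{equation}\label{eq:plateau}
a_i=k_j\ \text{ on }[\e\eta_j,\Gamma\eta_j]\ \text{ for all }j\equiv i\ (\mathrm{mod}\ 4),\qquad-\alpha\le\frac{y\,a_i'(y)}{a_i(y)}\le0.
\end{equation}
This is possible for large $K$. Indeed, between two consecutive intervals, $\ln a_i$ must drop by $4\ln(K/2)$ while $\ln y$ grows by $\ln(\e(2K)^4/\Gamma)$, and the ratio of these numbers tends to $2<\alpha$.

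The function $\psi_i(y):=\int_0^ya_i$ is increasing and concave, and
\[
\psi_i(1)\le k_i+\sum_{j\ge1}k_{j+4}\eta_j=\theta(K/2)^i+\theta^2(K/2)^4/3.
\]
We choose $\theta$ so that this is at most $\e^2$. For $y\in[0,\infty)^4$, write $\Psi(y):=\sum_i\psi_i(y_i)$ and abbreviate $a_i(y_i)$ to $a_i$. On $(0,1]^4$ we then have
\begin{equation}\label{eq:small}
y_ia_i\le\psi_i(y_i)\le\e^2,\qquad1-\e\le e^{-2\Psi}\le1.
\end{equation}
Equip $X:=[0,\infty)^4\times\R^q$, with coordinates $(y,\xi)$, with the length distance of the metric
\[
|\mathrm dy|^2+e^{-2\Psi(y)}|\mathrm d\xi|^2.
\]
Let $M$ be the closed unit ball about the origin. It is compact, and $|y|\le1$ on $M$. The set $M^\circ:=M\cap\{\min_iy_i>0\}$ is dense in $M$. Let $m$ be the probability measure on $M$ with density proportional to $\prod_iy_i^\omega$ with respect to the Riemannian volume.

\begin{lem}\label{lem:space}
The space $M$ is geodesic, with $\mathrm{curv}(M)\le0$, and $(M,d,m)$ satisfies \textsc{mcp}$(0,p)$. The set $M^\circ$ is convex, and its geodesics solve
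\begin{equation}\label{eq:geod}
\ddot y_i=-a_ie^{-2\Psi}|\dot\xi|^2,\qquad\ddot\xi=2\Big(\sum_ia_i\dot y_i\Big)\dot\xi.
\end{equation}
\end{lem}

\begin{proof}
Fix $b>0$ and let $X_b:=\{\min_iy_i\ge b\}$. Extend the restriction of $\psi_i$ to $[b,\infty)$ to a smooth, increasing and concave function on $\R$. The warping function $e^{-\Psi}$ is then convex on $\R^4$. A warped product of two Euclidean spaces with a smooth, positive and convex warping function is complete and has nonpositive sectional curvature \citep{BO69}. It is therefore a Hadamard manifold.

Replacing each $y_i$ by $\max\{y_i,b\}$ does not increase lengths, in this manifold or in $X$. So $X_b$ is convex in the manifold, and the two distances agree on $X_b$. It follows that $\bigcup_bX_b$, its completion $X$ and the ball $M$ all satisfy $\mathrm{curv}\le0$. It also follows that $M^\circ$ is convex and that its geodesics are Riemannian geodesics, which gives \eqref{eq:geod}.

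Let $\phi:=\omega\sum_i\ln y_i$, and consider on $M^\circ$ the weighted Ricci tensor
\[
\Ric_p:=\Ric-\nabla^2\phi-\frac{\mathrm d\phi\otimes\mathrm d\phi}{p-q-4}.
\]
Let $U$ be a vector in the $y$ directions and $V$ a unit vector in the $\xi$ directions. The warped product formulas give $\Ric_p(U,V)=0$. With \eqref{eq:plateau}, \eqref{eq:small} and the Cauchy--Schwarz inequality, they also give
\begin{align*}
\Ric_p(V,V)&=\sum_i\Big(a_i'-qa_i^2+\frac{\omega a_i}{y_i}\Big)\ge(\omega-\alpha-q\e^2)\sum_i\frac{a_i}{y_i},\\
\Ric_p(U,U)&=q\sum_ia_i'U_i^2-q\Big(\sum_ia_iU_i\Big)^2+\omega\sum_i\frac{U_i^2}{y_i^2}-\frac{\omega^2}{p-q-4}\Big(\sum_i\frac{U_i}{y_i}\Big)^2\\
&\ge\Big(\omega-\frac{4\omega^2}{p-q-4}-q\alpha\e^2-4q\e^4\Big)\sum_i\frac{U_i^2}{y_i^2}.
\end{align*}
By the choice of $\alpha$ and $\omega$, both are nonnegative for large $K$.

The weighted Bishop comparison theorem \citep{Qia97,Lot03} states that, along a minimizing geodesic on which $\Ric_p\ge0$, the density of $m$ in polar coordinates about the starting point, divided by the $(p-1)$-th power of the radius, is non-increasing. Let $h_x(x',\cdot)$ be the geodesic from $x$ to $x'$. Integrating in polar coordinates gives $m(h_x(A,s))\ge s^pm(A)$ for all $x\in M^\circ$.

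Now let $x\in M$, let $A$ be compact and let $\tilde x\in M^\circ$. The set $h_{\tilde x}(A,s)$ lies within distance $d(x,\tilde x)$ of the compact set $h_x(A,s)$. Letting $\tilde x\to x$ proves the inequality at $x$, and inner regularity extends it to all measurable $A$.
\end{proof}

\paragraph{The losses.}
Let $Q_1\subset\R^q$ be the cube of side $r_1$ centered at $0$. All cubes are parallel to the axes. We identify $Q\subset Q_1$ with $\{0\}\times Q$, which lies in $M$ for large $K$. Let $e_1,\dots,e_q$ be the canonical basis of $\R^q$, and let $\mathcal E:=\{0,\pm e_1,\dots,\pm e_q\}$.

The next lemma provides concave functions that locate a point within a cube of side $r_j=K^{-j}$ in a number of rounds of order $1/\eta_j$. This number grows like $(2K)^j$, rather than the $K^{2j}$ of the parametric rate.

\begin{lem}\label{lem:test}
There is $c_1>0$, depending only on $p$, such that the following holds with $\tau_j:=c_1\eta_j\le1$. Let $Q\subset Q_1$ be a cube of side $r_j$ and center $\xi_Q$, and put $u:=(\xi-\xi_Q)/r_j$. There are continuous functions $\varphi^Q_e\in\F$, for $e\in\mathcal E$, such that $\sum_e\varphi^Q_e\le1$ on $M$ and, on $Q$ and for $1\le l\le q$,
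\[
\sum_{e\in\mathcal E}\varphi^Q_e\ge1-C\e\tau_j,\qquad
\varphi^Q_{e_l}-\varphi^Q_{-e_l}=\frac{2(1-\e)\tau_j}q\,u_l,\qquad
\varphi^Q_{e_l}+\varphi^Q_{-e_l}\le\frac{\Gamma\tau_j}q.
\]
\end{lem}

\begin{proof}
Write $r,\eta,\tau$ for $r_j,\eta_j,\tau_j$, and let $i\in\{1,2,3,4\}$ be congruent to $j$ modulo $4$. Geodesics depend continuously on their endpoints, so the concavity or convexity of a continuous function may be checked on $M^\circ$. We also use an elementary criterion: a continuous function on an interval is concave if, near each interior point, it lies below some concave function that agrees with it at that point. The symmetric statement holds for convexity.

\smallskip
\noindent\emph{Step 1: a corrector.}
Let $\chi_l(y):=2\int_0^y\sqrt{1-\psi_l}$ and $\Phi:=\sum_{l=1}^4\chi_l(y_l)$. Then $0\le\Phi\le2\sum_ly_l$ and $\chi_l''=-2a_l/\chi_l'$. Along a geodesic of $M^\circ$, \eqref{eq:geod} and \eqref{eq:small} give
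\begin{equation}\label{eq:corr}
-\ddot\Phi=\sum_la_l\Big(\frac{2\dot y_l^2}{\chi_l'}+\chi_l'e^{-2\Psi}|\dot\xi|^2\Big)\ge2\sqrt2\,e^{-\Psi}\sum_la_l|\dot y_l||\dot\xi|\ge|\ddot\xi|.
\end{equation}

\smallskip
\noindent\emph{Step 2: concave functions.}
For $e\in\mathcal E\setminus\{0\}$, define
\[
P_e:=1+(1-\e)|u+e|^2+\frac{2y_i}\eta+\frac{\Gamma\Phi}r,\qquad F_e:=\min\{P_e,\Gamma\}\ge1.
\]
Where $P_e<\Gamma$, we have $(1-\e)|u+e|\le\sqrt\Gamma$ and $y_i<\Gamma\eta$. The latter implies $a_i\ge k_j$ by \eqref{eq:plateau}. At such points, \eqref{eq:small}, \eqref{eq:geod}, \eqref{eq:corr} and $\eta=k_jr^2$ give
\[
\ddot P_e\le2\Big(1-\e-\frac{a_i}{k_j}\exp(-2\Psi)\Big)|\dot u|^2+\big(2\sqrt\Gamma-\Gamma\big)\frac{|\ddot\xi|}r\le0.
\]
At the other points, $F_e$ is touched from above by the constant $\Gamma$. So $F_e\in\F$.

The gradient of $P_e$ has norm at most $C/\eta$ on $\{P_e<\Gamma\}$. Hence $F:=\frac1{2q}\sum_{e\ne0}F_e$ is $L$-Lipschitz with $L=C/\eta$. On $Q$ we have $|u|^2\le q/4$, so that $P_e\le3+q/2<\Gamma$ and $F_e=P_e$. Therefore
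\begin{equation}\label{eq:F}
F\le2-\e+(1-\e)|u|^2+\frac{2y_i}\eta+\frac{\Gamma\Phi}r\quad\text{on }M,\quad\text{with equality on }Q.
\end{equation}

\smallskip
\noindent\emph{Step 3: a convex majorant of $F$ that is nearly tight on $Q$.}
Let $\sigma:=d(\cdot,(0,\xi_Q))/r$ and
\[
G_0:=2+\Big(\sigma^2+2\max\Big\{\frac{y_i}\eta,\e\Big\}\Big)+2\Gamma\sum_{l=1}^4\Big(\e\sigma^2+\max\Big\{\frac{y_l}r,\e\Big\}\Big).
\]
Consider a unit speed geodesic of $M^\circ$, with parameter $t$. Along it, $\sigma^2-t^2/r^2$ is convex and $\ddot y_l\ge-a_l$. Where $y_i>\e\eta$, \eqref{eq:plateau} gives $a_i\le k_j$, hence $\ddot y_i/\eta\ge-1/r^2$. Where $y_l>\e r$, \eqref{eq:small} gives $a_l\le\e/r$, hence $\ddot y_l/r\ge-\e/r^2$. By the criterion above, the functions
\[
t^2/r^2+2\max\{y_i/\eta,\e\}\qquad\text{and}\qquad\e t^2/r^2+\max\{y_l/r,\e\}
\]
are convex. So $G_0$ is convex.

By \eqref{eq:small}, $\sigma^2\ge(1-\e)|u|^2$ on $M$. Moreover $\sigma\le|u|$ on $Q$. Comparing with \eqref{eq:F}, we get $F\le G_0$ on $M$ and $G_0\le F+C\e$ on $Q$. Now let
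\[
G(x):=\min_{x'\in M}\big\{G_0(x')+L\,d(x,x')\big\}.
\]
This function is continuous, and it is convex because $d$ is jointly convex. Since $F$ is $L$-Lipschitz, we have $F\le G\le G_0$. Taking $x'=(0,\xi_Q)$ shows that $G\le C/\eta$ on $M$.

Choose $c_1\le1$ so that $\tau G\le1/2$, and set
\[
\varphi^Q_0:=1-\tau G,\qquad\varphi^Q_e:=\frac{\tau F_e}{2q}\quad(e\ne0).
\]
These functions belong to $\F$, and their sum is $1-\tau(G-F)$. The last two claims follow from $F_e\le\Gamma$ and from $F_{e_l}-F_{-e_l}=4(1-\e)u_l$ on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We attach a loss sequence to each word over the alphabet $\mathcal E$. The word is read in phases. Phase $j$ has a current cube $Q_j$ of side $r_j$ and lasts
\[
n_j:=\lceil16q^2\Gamma K^2/\tau_j\rceil
\]
rounds. During this phase, the letter $e$ stands for the loss $-\beta^{-1}\ln\varphi^{Q_j}_e$.

At the end of the phase, let $D_l$ be the number of letters $e_l$ minus the number of letters $-e_l$ read during it, and put
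\[
\hat u_l:=\frac{qD_l}{2(1-\e)n_j\tau_j}.
\]
Partition $Q_j$ into $(K/2)^q$ boxes of side $2r_{j+1}$. Select the box containing $\xi_{Q_j}+r_j\hat u$, or a fixed default box if there is none. The cube $Q_{j+1}$ is concentric with this box and has side $r_{j+1}$.

Let $J\ge0$ be the largest integer with $n':=n_1+\dots+n_J\le n$. Since $n_j=O((2K)^j)$, we have $J\ge\ln n/\ln(2K)-O(1)$, with constants that depend on $M$. We use words $\mathbf e$ of length $n'$, followed by zero losses. Let $x(\mathbf e)$ be the center of $Q_{J+1}$, and put
\[
W(\mathbf e):=\prod_{t\le n'}f_t(x_t),\qquad W^*(\mathbf e):=\prod_{t\le n'}f_t\big(x(\mathbf e)\big).
\]
Both $x_t$ and the current cube depend only on the first $t-1$ letters. Summing over the letters from the last to the first, and using $\sum_e\varphi^Q_e\le1$, we get
\begin{equation}\label{eq:kraft}
\sum_{\mathbf e}W(\mathbf e)\le1.
\end{equation}

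Next, fix one of the $(K/2)^{qJ}$ nested sequences $Q_1\supset\dots\supset Q_{J+1}$ allowed by the subdivision rule, and let $x^*$ be the center of $Q_{J+1}$. The sum of $W^*$ over the words producing this sequence is a product of $J$ factors. To describe the $j$-th factor, draw $n_j$ independent letters, equal to $e$ with probability $\varphi^{Q_j}_e(x^*)$ and to a dummy letter with the remaining probability. The factor is the probability that no dummy letter appears and that $Q_{j+1}$ is selected.

By Lemma \ref{lem:test}, a dummy letter appears with probability at most $C\e n_j\tau_j\le C/\ln K\le1/4$. The same lemma shows that $\hat u_l$ has mean $u_l(x^*)$ and variance at most $q\Gamma/(n_j\tau_j)$. Chebyshev's inequality gives
\[
\mathbb P\Big(\max_l|\hat u_l-u_l(x^*)|\ge\frac1{2K}\Big)\le\frac{4K^2q^2\Gamma}{n_j\tau_j}\le\frac14.
\]
The point $x^*\in Q_{j+1}$ is at Euclidean distance at least $r_j/(2K)$ from the boundary of the box around $Q_{j+1}$. So $Q_{j+1}$ is selected outside this event, and each factor is at least $1/2$. Summing over the nested sequences, we get
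\[
\sum_{\mathbf e}W^*(\mathbf e)\ge\Big(\frac{(K/2)^q}2\Big)^J.
\]
In view of \eqref{eq:kraft}, some word satisfies
\[
\beta R_n\ge\ln\frac{W^*(\mathbf e)}{W(\mathbf e)}\ge J\big(q\ln(K/2)-\ln2\big)\ge\frac{q\ln(K/2)-\ln2}{\ln(2K)}\,\ln n-C_M.
\]
As $K\to\infty$, the coefficient of $\ln n$ tends to $q\ge p-13$, so it exceeds $p-13-\zeta$ for large $K$. For a randomized forecaster, apply the same argument to $\mathbb EW(\mathbf e)$ and use $\mathbb E\ln W\le\ln\mathbb EW$.
\end{proof}

\end{document}
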